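# The Last Iterate of the Shuffling Momentum Gradient Method is Within a Constant Factor of the Best Iterate on Tame Non-convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling gradient methods return their last iterate, although they are not descent methods. For non-convex losses, the known guarantees for this iterate require small or vanishing stepsizes, or an inequality that imitates convexity. We prove a global substitute for the descent lemma. Let the losses be non-negative and globally subanalytic, for instance semialgebraic. Then the loss at the last epoch is at most a constant times the smallest loss at any earlier epoch. This holds for every initial point, every sequence of permutations, and all stepsizes up to $\lambda/L$ with $\lambda<2$. The constant does not depend on the horizon, the data or any Kurdyka-Łojasiewicz (KL) exponent. Interpolation and differentiability are not assumed. The theorem covers the shuffling momentum gradient (SMG) method once a kinetic term is added to the loss. We also prove a uniform bound on the displacement of the iterates, and show that the loss decreases at the convex rate outside a bounded number of plateaus. The threshold $2/L$ is sharp, and the main theorem fails if tameness of the components is replaced by the KL inequality for their average.

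**Keywords:** shuffling momentum gradient method, last iterate, constant stepsize, non-convex optimization, subanalytic geometry

## 1. Introduction

We study the finite-sum problem

$$\min_{x}\Big\{F(x)=\frac1n\sum_{i=1}^n f(x;i)\Big\},\qquad f(\cdot\,;i)\ge 0. \tag{1}$$

A shuffling method visits the $n$ components once per epoch, in an order that may change between epochs. Write $\tilde x_t$ for its position after epoch $t$. Complexity bounds usually concern the best of $\tilde x_0,\dots,\tilde x_T$, whereas implementations return $\tilde x_T$.

For gradient descent on an $L$-smooth function with stepsize below $2/L$, the last iterate has the smallest loss. Shuffling destroys this property. An epoch with stepsize $\alpha$ differs from a gradient step by a term of order $\alpha^2$. This term need not be a gradient, and it dominates wherever $F$ is flat. It can push the iterates uphill forever, even when $F$ is coercive, analytic and has one stationary point (Proposition 1). The usual remedy is to assume $\sum_t\alpha_t^3<\infty$, which excludes constant stepsizes.

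We show that tameness of the components is by itself enough to limit this ascent. Without momentum, the result reads

$$F(\tilde x_T)\le C\min_{0\le t\le T}F(\tilde x_t). \tag{2}$$

For a ReLU network with the squared loss, $C$ depends only on the architecture, on $n$, and on the margin by which $\alpha_tL$ stays below $2$.

### 1.1 Related work

Best-iterate and average-iterate bounds for non-convex shuffling methods are due to Mishchenko et al. (2020) and Nguyen et al. (2021). Tran et al. (2021) introduced SMG. Li et al. (2023) proved convergence of the iterates of random reshuffling under the KL inequality. Liang and Xu (2025), whose comparison of last and minimum iterates motivates this paper, did so for SMG. Qiu et al. (2026) treated heavy-ball and Nesterov momentum. These last-iterate results are asymptotic and assume at least $\sum_t\alpha_t^3<\infty$.

For coercive tame objectives, Josz and Lai (2024) showed that sufficiently small constant stepsizes eventually keep the iterates near the critical set. Non-asymptotic last-iterate bounds are available under convexity (Liu and Zhou, 2024; Chen and Zhang, 2026). For independent sampling with large steps, Liu et al. (2023) assume interpolation, quadratic growth and an aiming condition.

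The closest precedents for our statements concern projections. Meshulam (1996) proved that products of projections onto finitely many affine subspaces have bounded orbits. Kirchheim et al. (2011) bounded the squared displacement by the sum of the squared steps, uniformly over configurations of linear subspaces. Baillon et al. (2012) showed that the cycles of three or more projections minimize no universal functional, which is an obstacle to a descent argument.

Our proof projects a trajectory onto sets of decreasing dimension. Lai and Song (2025) used projections onto strata to estimate diameters of subgradient sequences. We combine this idea with derivations compatible with an o-minimal structure (Fornasiero and Kaplan, 2021). Derivations that multiply monomials by their exponents are classical in valued differential algebra; see Hakobyan (2018). The use of infinitesimals to obtain uniform metric estimates follows Halupczok and Yin (2018).

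### 1.2 Contribution

- We prove (2) and its counterpart for SMG, under arbitrary shuffling and without locality or summability assumptions (Theorem 1).
- We bound the squared displacement by the accumulated loss. This extends the inequality of Kirchheim et al. from subspaces to non-convex tame problems (Theorem 2).
- We show that, outside boundedly many plateaus, the total stepsize spent above loss $\varepsilon$ in a ball of radius $R$ is $O(R^2/\varepsilon)$. Below the lowest plateau this gives a non-asymptotic last-iterate rate (Theorem 3 and Corollary 2).

All three results come from one summation principle (Proposition 2). Its proof uses compactness, so it gives no numerical values for the constants.

### Notations

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. *Tame* means globally subanalytic. The tame sets are generated from semialgebraic sets and graphs of analytic functions on compact boxes by Boolean operations, products and projections (van den Dries and Miller, 1996).

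## 2. Algorithm and Assumptions

### 2.1 Shuffling momentum gradient algorithm

The set $\mathcal G(x;i)$ contains the possible outputs of the gradient oracle. For a differentiable loss it is $\{\nabla f(x;i)\}$.

> **Algorithm 1 (SMG).** Choose $\tilde x_0,\tilde v_0\in\mathbb R^d$, stepsizes $\alpha_t>0$ and $\beta\in[0,1)$. For $t=1,\dots,T$:
>
> 1. Put $x_0^t=\tilde x_{t-1}$ and pick any permutation $\pi^t$ of $[n]$.
> 2. For $i=0,\dots,n-1$, pick $g_i^t\in\mathcal G(x_i^t;\pi^t(i+1))$ and put $x_{i+1}^t=x_i^t-\alpha_t\big(\beta\tilde v_{t-1}+(1-\beta)g_i^t\big)$.
> 3. Put $\tilde x_t=x_n^t$ and $\tilde v_t=\frac1n\sum_i g_i^t$.

We measure progress by the energy

$$E_t=F(\tilde x_t)+\beta\alpha_{t+1}\|\tilde v_t\|^2 .$$

For $\beta=0$ this is the loss. For $\beta>0$ a kinetic term is unavoidable, because the iterates can pass through a minimizer with non-zero momentum.

### 2.2 Basic assumptions

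To express uniformity, we consider a family of problems indexed by a finite-dimensional parameter $\theta$, such as the training set. A single problem is a special case.

**Assumption 1** *For each $\theta$, the losses $f_\theta(\cdot\,;i)\ge0$ are locally Lipschitz on a convex set $\Omega_\theta\subseteq\mathbb R^d$, and the sets $\mathcal G_\theta(x;i)$ are non-empty. Moreover:*

*(a) The sets $\Gamma_i=\{(\theta,x,f_\theta(x;i),g):x\in\Omega_\theta,\ g\in\mathcal G_\theta(x;i)\}$ are tame.*

*(b) Along every absolutely continuous curve $x(s)$ in $\Omega_\theta$, for almost every $s$,*

$$\tfrac{d}{ds}f_\theta(x(s);i)=\langle g,x'(s)\rangle\quad\text{for all }g\in\mathcal G_\theta(x(s);i).$$

Part (b) holds for gradients, for Clarke subgradients of tame functions, and for backpropagation (Bolte and Pauwels, 2021). Examples of such families are:

- all non-negative polynomial losses of given degree, on arbitrary balls;
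- a fixed ReLU architecture with the squared loss and arbitrary data;
- a fixed architecture built from analytic operations, with weights and data in given compact boxes;
- half the squared distances to closed semialgebraic sets of bounded complexity.

We omit $\theta$ from now on.

**Assumption 2** *There is $L>0$ such that $\|g\|^2\le2Lf(x;i)$ for all $x\in\Omega$, $i\in[n]$ and $g\in\mathcal G(x;i)$.*

Non-negative $L$-smooth functions on $\mathbb R^d$ satisfy this condition. So does $\frac12r^2$, with Clarke subgradients, when the residual $r$ is $\sqrt L$-Lipschitz. The number $L$ may depend on $\theta$.

**Assumption 3** *For a fixed $\lambda<2$ we have $\alpha_tL(1-\beta+4\beta n)\le\lambda$ for all $t$. If $\beta>0$, the stepsizes are non-increasing.*

This range contains that of Liang and Xu (2025). For $\beta=0$ it allows any schedule in $(0,\lambda/L]$.

A *run* is an execution of Algorithm 1 on a member of the family, under Assumptions 1–3, with all inner iterates in $\Omega$. A constant is *structural* if it depends only on the family (hence on $d$ and $n$), on $\beta$ and on $\lambda$. It does not depend on $\theta$, $L$, $T$, the schedule, the permutations or the initial point.

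## 3. The Last Iterate and the Best Iterate

The proofs for this section are in Appendix C.

**Theorem 1** *There is a structural constant $C$ such that every run satisfies*

$$E_T\le C\min_{0\le t\le T}E_t .$$

*In particular, (2) holds when $\beta=0$.*

The following consequences are immediate.

**Corollary 1** *(a) Any bound on the minimum or on a weighted average of $E_0,\dots,E_T$ holds for $F(\tilde x_T)$ after multiplication by $C$.*

*(b) For an infinite run, $\limsup_t E_t\le C\liminf_t E_t$.*

*(c) If $\Omega=\mathbb R^d$ and $F$ is coercive, the iterates are bounded under every admissible schedule, including constant ones.*

**Remark 1** Theorem 1 is deterministic, so an adversary may choose the permutations and the subgradients. It also covers approximate interpolation: once the energy has reached $\varepsilon$, it never exceeds $C\varepsilon$, whether or not $F$ has a zero. It does not assert convergence to a stationary point, which is generally false for constant stepsizes.

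Neither the bound $\lambda<2$ nor the tameness of the components can be removed.

**Proposition 1** *Let $\beta=0$ and use the order $1,\dots,n$ in every epoch.*

*(a) For $f(x;1)=\frac12(x+1)^2$, $f(x;2)=\frac12(x-1)^2$ and $\alpha_t=2=2/L$, we have $F(\tilde x_t)\to\infty$.*

*(b) Let $f(x;i)=1+\log(1+x^2)+\sin(x-2\pi i/3)$ for $i\in[3]$. These losses are non-negative and $3$-smooth, and $F(x)=1+\log(1+x^2)$ is a coercive KL function. For every sufficiently small constant stepsize and every sufficiently large $\tilde x_0$, we have $F(\tilde x_t)\to\infty$.*

## 4. Displacement and Convergence Rate

The proofs for this section are in Appendix D.

### 4.1 Displacement of the iterates

**Theorem 2** *There is a structural constant $C$ with the following properties.*

*(a) Every run satisfies, for $0\le s<T$,*

$$\|\tilde x_T-\tilde x_s\|^2\le C\sum_{t=s}^{T-1}\alpha_{t+1}E_t .$$

*In particular, the iterates of an infinite run converge whenever $\sum_t\alpha_{t+1}E_t<\infty$.*

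*(b) Let $x_{k+1}=x_k-\alpha_kg_k$ be a sequence in $\Omega$, with $g_k\in\mathcal G(x_k;i_k)$, arbitrary indices $i_k$ and $0<\alpha_k\le2/L$. Then*

$$\|x_N-x_0\|^2\le C\sum_{k<N}\alpha_kf(x_k;i_k).$$

**Remark 2** The Cauchy-Schwarz inequality gives these bounds only with a factor that grows with the horizon. For projections onto closed semialgebraic sets, part (b) becomes $\|x_N-x_0\|^2\le C\sum_k\|x_{k+1}-x_k\|^2$. Here $C$ depends only on the dimension and on the number and complexity of the sets, which need not intersect.

### 4.2 Convergence rate outside plateaus

A non-convex method can stall at some values of the loss. Up to a constant factor, there are only boundedly many such values.

**Theorem 3** *There are structural constants $N$ and $C$ with the following property. For every $\theta$, $L$ and $z\in\mathbb R^d$, there is a set $\mathcal P$, the union of at most $N$ intervals $[v,Cv]$ with $v>0$, such that every run with*

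$$\|\tilde x_t-z\|+\beta\alpha_{t+1}\|\tilde v_t\|\le R\qquad(0\le t\le T) \tag{3}$$

*satisfies, for every $\varepsilon>0$,*

$$\sum_{t<T:\ E_t\ge\varepsilon,\ E_t\notin\mathcal P}\alpha_{t+1}\le\frac{CR^2}{\varepsilon}.$$

**Corollary 2** *There is a structural constant $C'$ such that every run satisfying (3) and $C'E_0<\inf\mathcal P$ has*

$$F(\tilde x_T)\le\frac{C'R^2}{\sum_{t=1}^T\alpha_t}.$$

**Remark 3** The set $\mathcal P$ does not depend on $R$, the schedule, the permutations or the initial point. For $\beta=0$ and $\alpha_t=1/L$, the rate is $C'LR^2/T$, as for gradient descent on a smooth convex function. For differentiable losses, $\|\nabla F\|^2\le2LF$ gives a rate for the last gradient as well. Table 1 compares the guarantees.

**Table 1:** Guarantees for the last iterate on non-convex problems.

| Reference | Setting | Stepsizes | Guarantee |
|---|---|---|---|
| Li et al. (2023); Liang and Xu (2025); Qiu et al. (2026) | smooth, KL or definable | vanishing | convergence to a stationary point |
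| Josz and Lai (2024) | coercive, tame | sufficiently small constant | eventually near the critical set |
| Liu et al. (2023) | interpolation, quadratic growth, aiming | order $1/L$ | local linear rate, in probability |
| This paper | tame components | Assumption 3 | $E_T\le C\min_tE_t$ for every run |

## 5. Conclusion

On tame finite sums, shuffling methods are descent methods up to a constant factor. Without momentum, this holds throughout the stepsize range of gradient descent. The property depends on the geometry of the individual losses and does not follow from the KL inequality for their average. We have not determined how the constant grows with $d$, $n$ and the degree. An effective bound is the main question left open.

## Appendix A. Basic Estimates of SMG

Replace $f,g,\tilde v_t,\alpha_t$ by $f/L,g/L,\tilde v_t/L,L\alpha_t$, and append $L$ to $\theta$. This preserves the iterates and all our statements. We therefore assume $L=1$, so that $\alpha_t\le2$. Define

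$$\gamma_t=(1-\beta)\alpha_{t+1}+\beta\alpha_{t+2},\qquad p_t=\tilde x_t-n\beta\alpha_{t+1}\tilde v_t,\qquad e_t=2\beta n^2\gamma_t\alpha_{t+1}\|\tilde v_t\|^2 .$$

Then $(1-\beta)\alpha_{t+1}\le\gamma_t\le\alpha_{t+1}$ and $\|\tilde x_t-p_t\|^2\le e_t/(1-\beta)$.

Fix $t<T$. Write $\alpha=\alpha_{t+1}$, $\gamma=\gamma_t$ and $v=\tilde v_t$. Let $x_i,g_i$ be the inner quantities of epoch $t+1$, and put

$$f_i=f(x_i;\pi^{t+1}(i+1)),\qquad \ell=\sum_if_i,\qquad G=\sum_ig_i,\qquad S=\sum_i\|g_i\|^2\le2\ell .$$

Algorithm 1 gives

$$x_i-p_t=(n-i)\alpha\beta v-\alpha(1-\beta)\sum_{j<i}g_j,\qquad p_{t+1}=p_t-\gamma G. \tag{4}$$

The *weight* of the epoch is

$$w_t=\gamma\Big(4\ell-2\sum_i\langle g_i,x_i-p_t\rangle-\gamma\|G\|^2\Big)+e_t-e_{t+1}. \tag{5}$$

**Lemma 1** *With $C$ depending only on $n,\beta,\lambda$:*

*(a) $f_i+\|g_i\|^2+\|x_i-p_t\|^2\le CE_t$;*

*(b) $E_{t+1}\le(1+C\alpha)E_t$;*

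*(c) $e_t\le C\alpha E_t$ and $e_{t+1}\le C\alpha E_{t+1}$;*

*(d) $\alpha E_t/C\le w_t\le C\alpha E_t$.*

**Proof** Apply Assumptions 1(b) and 2 to $\sqrt{f(\cdot\,;i)+\delta}$ along segments, and let $\delta\to0$. This shows that each $\sqrt{f(\cdot\,;i)}$, and hence $\sqrt F$, is $1$-Lipschitz on $\Omega$. We have

$$\|x_{i+1}-x_i\|\le\alpha\beta\|v\|+\alpha\sqrt{2f_i},\qquad \sqrt{f_i}\le\sqrt{nF(\tilde x_t)}+\|x_i-\tilde x_t\|.$$

Induction on $i$ gives

$$\|x_i-\tilde x_t\|\le C\alpha\Big(\beta\|v\|+\min\big\{\sqrt\ell,\sqrt{F(\tilde x_t)}\big\}\Big),\qquad0\le i\le n.$$

Every component occurs in the epoch. The Lipschitz bound, used in both directions, therefore shows that $\ell+\alpha\beta\|v\|^2$ and $E_t$ are within a factor $C$ of each other. Part (a) follows.

Taking $i=n$ and using Young's inequality, we get

$$F(\tilde x_{t+1})\le F(\tilde x_t)+C\alpha\beta\|v\|\sqrt{F(\tilde x_t)}+C\alpha E_t\le(1+C'\alpha)E_t .$$

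Also $\beta\alpha_{t+2}\|\tilde v_{t+1}\|^2\le C\alpha E_t$ by (a). This proves (b). Part (c) follows from the definitions, and the upper bound in (d) follows from (a)–(c).

For the lower bound, (4) gives

$$\begin{aligned}2\sum_i\langle g_i,x_i-p_t\rangle+\gamma\|G\|^2&=2\alpha\beta\sum_i(n-i)\langle g_i,v\rangle+\alpha(1-\beta)S+\beta\alpha_{t+2}\|G\|^2\\&\le\alpha\beta n^2\|v\|^2+\alpha(1-\beta+2\beta n)S .\end{aligned}$$

Since $e_{t+1}\le2\beta n\gamma\alpha S$, Assumption 3 yields $w_t\ge\gamma\big((4-2\lambda)\ell+\alpha\beta n^2\|v\|^2\big)$. ■

## Appendix B. A Summation Principle for Tame Chains

For losses that are homogeneous of degree two, Euler's identity turns each epoch into a decrease of $\|p_t\|^2+e_t$, and these decreases telescope. In general, every tame quantity is asymptotically homogeneous along a tame curve. Derivations on the hyperreal numbers express this fact at a single point. This appendix shows that the resulting identities still telescope over arbitrarily many steps.

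### B.1 Setting

We work in a nonstandard universe with hyperreal field ${}^*\mathbb R$ (Loeb and Wolff, 2015). We take it to be *saturated* in the following sense: a family of at most $2^{\aleph_0}$ internal sets with the finite intersection property has a common element.

From here on, except in the proof of Proposition 1, $a=O(b)$ means $|a|\le C|b|$ for some real $C$. Likewise, $a=o(b)$ means that this holds for every real $C>0$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$, and $\operatorname{st}$ denotes the standard part.

We often use the following observation.

> **(U)** Let $a_k$ and $b_k\ge0$ be hyperfinite sequences. If $a_k=O(b_k)$ for each $k$, then $\sum a_k=O(\sum b_k)$. The same holds with $o$ in place of $O$.

Indeed, the largest ratio $|a_k|/b_k$ is attained at some index.

A *field* will mean a subfield $K\supseteq\mathbb R$ of ${}^*\mathbb R$ of cardinality $2^{\aleph_0}$ that is closed under tame functions. We write $K\langle a\rangle$ for the field generated by $K$ and $a$. A set is *$K$-definable* if it is a fibre of the extension of a tame set over a tuple from $K$. Cell decomposition and dimension theory apply to these sets.

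A *derivation* on $K$ is a map $\partial:K\to{}^*\mathbb R$ such that $\partial g(b)=\langle\nabla g(b),\partial b\rangle$ whenever $g$ is tame and $C^1$ near $b\in K^m$. It acts on vectors coordinatewise. If $a\notin K$, then for each $\xi\in{}^*\mathbb R$ it extends to $K\langle a\rangle$ with $\partial a=\xi$ (Fornasiero and Kaplan, 2021).

Fix a base field $K_0$. **All derivations below are defined on a field containing $K_0$ and vanish on $K_0$.**

**Lemma 2** *If $X$ is $K_0$-definable and $x\in X$, then $\partial x$ is the velocity at $x$ of an internal $C^1$ curve in $X$.*

**Proof** Let $y$ be a maximal subtuple of $x$ that is independent over $K_0$. Then $x=\Phi(y)$ for a $K_0$-definable map $\Phi$. The point $y$ lies in no $K_0$-definable set with empty interior, so $\Phi$ is $C^1$ and $X$-valued near $y$. Take the curve $s\mapsto\Phi(y+s\,\partial y)$. ■

### B.2 Bounded and radial derivations

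A derivation is *bounded* if $\partial a=O(a)$ for every $a$ in its domain.

Let $\Lambda>0$ be infinite, and put $\mathbb M=\{a>0:\log a=O(\log\Lambda)\}$. Write $a\prec b$ if $|a|\le\Lambda^{-\eta}|b|$ for some real $\eta>0$. A *gauge* is a homomorphism $c$ from the multiplicative group of ${}^*\mathbb R$ to $(\mathbb R,+)$ such that

$$c=0\ \text{ on }K_0\setminus\{0\},\qquad c(a)=\operatorname{st}\frac{\log a}{\log\Lambda}\ \text{ for }a\in\mathbb M. \tag{6}$$

Given a gauge, a derivation is *radial* if $\partial a-c(a)a\prec a$ for every non-zero $a$ in its domain. Radial derivations are bounded. They also satisfy, for $r>0$,

$$a=O(r)\quad\Longrightarrow\quad\partial a-c(r)a\prec r, \tag{7}$$

because either $a\prec r$, or else $c(a)=c(r)$ by (6).

**Lemma 3** *Suppose that every positive infinite element of $K_0$ exceeds all finite powers of $\Lambda$. Then a gauge exists. Its value can be prescribed at any one positive element outside $K_0^{+}\mathbb M$, where $K_0^+$ is the set of positive elements of $K_0$.*

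**Proof** Under multiplication, the positive hyperreals form a vector space over $\mathbb Q$, with subspaces $K_0^+$ and $\mathbb M$. Every element of their intersection is $\asymp1$, so the two rules in (6) agree there. Extend linearly, and put $c(-a)=c(a)$. ■

**Lemma 4** *Let $a\notin K$. A bounded derivation on $K$ has a bounded extension to $K\langle a\rangle$, and a radial derivation has a radial extension. If $|a-b|\ge r>0$ for all $b\in K$, the zero derivation has a bounded extension with $\partial a=r$.*

**Proof** For $b\in K$, define a point $\xi_b$ and a convex additive group $I_b$.

- In the bounded case, $\xi_b=\partial b$ and $I_b=\{y:y=O(a-b)\}$.
- In the radial case, $\xi_b=\partial b+c(a-b)(a-b)$ and $I_b=\{y:y\prec a-b\}$.

If $|a-b'|\le|a-b|$, then $I_{b'}\subseteq I_b$ and $\xi_{b'}-\xi_b\in I_b$. In the bounded case this is immediate. In the radial case, modulo $I_b$, the argument for (7) gives

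$$\partial(b'-b)\equiv c(a-b)(b'-b),\qquad c(a-b')(a-b')\equiv c(a-b)(a-b').$$

Thus the cosets $\xi_b+I_b$ are nested. If there is no smallest one, each contains a closed interval that contains another of the cosets. In either case, by saturation, they have a common point $\xi$. In the last assertion of the lemma we may take $\xi=r$. Put $\partial a=\xi$. The required estimate now holds for all elements $a-b$, and hence for all monomials $A|a-b|^\mu$ with $A,b\in K$ and $\mu\in\mathbb Q$.

The preparation theorem for subanalytic functions (Parusiński, 1994; Lion and Rolin, 1997), evaluated at $a\notin K$, states that every non-zero element of $K\langle a\rangle$ has the form

$$A|a-b|^\mu\,\Psi(\psi_1,\dots,\psi_m).$$

Here the $\psi_l$ are finite monomials of the same form, and $\Psi$ is a standard analytic function that does not vanish at $\operatorname{st}\psi$.

In the bounded case, $\partial\psi_l=O(1)$. In the radial case, $\partial\psi_l\prec1$ by (7). The chain rule gives the same bounds for $\partial\Psi(\psi)$. Since $\Psi(\psi)\asymp1$, the product rule finishes the proof. ■

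From now on we enlarge the domain of a derivation by finitely many elements without comment.

### B.3 Chains

Define

$$\omega(x,y)=\tfrac12\langle\partial x+\partial y,\,y-x\rangle .$$

A *link* $(x,y,w,u)$ consists of two points of ${}^*\mathbb R^d$, a weight $w\ge0$ and a number $u$. We omit $u$ when it plays no role.

- The link is *controlled* if $\|y-x\|^2=O(w)$, and $\langle\partial x,y-x\rangle=O(w)$ for every bounded derivation.
- Given a gauge, it is *balanced* if it is controlled, and $\omega(x,y)=u+o(w)$ for every radial derivation.

A *chain* is a hyperfinite sequence of links $(x_k,x_{k+1},w_k,u_k)$, $0\le k<N$. Its *sum* is $(x_0,x_N,W,U)$, where $W=\sum w_k$ and $U=\sum u_k$. A *subchain* consists of consecutive links.

**Proposition 2** *The sum of a chain of controlled links is controlled. The sum of a chain of balanced links is balanced.*

We first record three elementary facts.

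**Finite sums and reversal.** For bounded derivations, $\partial x-\partial y=O(\|x-y\|)$. Hence a finite sum of controlled links is controlled. The reversed link $(y,x,w,-u)$ is controlled or balanced whenever $(x,y,w,u)$ is.

**A local potential.** For a radial derivation and $r>0$, consider the internal function

$$V(y)=\langle\partial x_0,y-x_0\rangle+\tfrac12c(r)\|y-x_0\|^2 .$$

If $y$ and $y'$ are within $O(r)$ of $x_0$, then (7) gives

$$\omega(y,y')-\big(V(y')-V(y)\big)\prec r\|y'-y\|. \tag{8}$$

**Short chains.** Put $M=\lceil\log\Lambda\rceil$.

> **(S)** If a chain has at most $M$ links, all balanced, and every subchain has a controlled sum, then its sum is balanced.

The case $W=0$ is trivial. Otherwise take $r=\sqrt W$. By (8), $V(x_{k+1})-V(x_k)=u_k+o(w_k+W/M)$ for each $k$. Sum using (U), and apply (8) to the endpoints. The extension of $\partial$ used here may depend on $k$. This is harmless, because only internal quantities are summed.

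Call a set *good* if Proposition 2 holds for all chains with vertices in it. For a non-empty closed set $A$, call a chain *$A$-local* if $\|x_k-x_0\|<\frac14\operatorname{dist}(x_0,A)$ for all $k$.

**Lemma 5** *Let $A$ be non-empty, closed, $K_0$-definable and good. If Proposition 2 holds for all $A$-local subchains of a chain, then it holds for the chain.*

**Proof** Let $\delta_k=\operatorname{dist}(x_k,A)$, and choose nearest points $\bar x_k\in A$ internally. Lemma 2 gives $\langle\partial\bar x_k,x_k-\bar x_k\rangle=0$. Therefore

$$(\bar x_k,x_k,\delta_k^2)\text{ is controlled},\qquad(\bar x_k,x_k,M\delta_k^2,0)\text{ is balanced}. \tag{9}$$

The second statement holds because $\omega(\bar x_k,x_k)=O(\delta_k^2)$ and $M$ is infinite.

Put $t_0=0$. Let $t_{l+1}$ be the first $t>t_l$ with $\|x_t-x_{t_l}\|\ge\delta_{t_l}/4$, or $N$ if there is none. Each resulting piece is a single link, or an $A$-local chain followed by one link. Its sum is therefore controlled. By (S), it is balanced if the original links are.

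Except possibly for the last piece, the distances from both endpoints of a piece to $A$ are at most five times its displacement. The last piece can be added at the end as one further link. Replacing the other pieces by their sums, we may assume

$$\delta_k^2+\delta_{k+1}^2=O(w_k)\quad\text{for all }k. \tag{10}$$

By (9) and (10), the links $(\bar x_k,\bar x_{k+1},w_k)$ are controlled. As $A$ is good, $(\bar x_0,\bar x_N,W)$ is controlled. Hence $(x_0,x_N,W)$ is controlled. The same argument applies to every subchain.

Now suppose that the links are balanced. By (S) we may assume $N>M$. By (10) and (U), some residue class of indices modulo $M$ satisfies

$$M\sum_{k\text{ in the class}}\delta_k^2=O(W).$$

Cut the chain at these indices. Every block has a balanced sum by (S). For a full block from $k$ to $k+M$, with totals $W_k$ and $U_k$, (9) shows that

$$\big(\bar x_k,\ \bar x_{k+M},\ W_k+M\delta_k^2+M\delta_{k+M}^2,\ U_k\big)$$

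is balanced. These links form a chain in $A$ of total weight $O(W)$, so their sum is balanced. Attach the two links (9) at its ends, and then the initial and final blocks. The total weight remains $O(W)$, so $(x_0,x_N,W,U)$ is balanced. ■

**Proof of Proposition 2** We show by induction on $j$ that every closed $K_0$-definable set of dimension $j$ is good. The whole space is the required case.

A point is good by (U). If two closed $K_0$-definable sets $A$ and $B$ are good, then so is $A\cup B$, by Lemma 5: an $A$-local chain in the union lies in $B$. This settles $j=0$.

Let $j\ge1$. Partition a $j$-dimensional set according to a finite net of tangent planes, and apply cell decomposition. Up to a set of lower dimension, it becomes a finite union of graphs

$$\Sigma=\{(y,\phi(y)):y\in D\},\qquad D\subseteq{}^*\mathbb R^j\text{ open},\quad\phi\in C^1,\quad\|\nabla\phi\|\le\tfrac12,$$

each $K_0$-definable and written in standard orthonormal coordinates. It suffices to treat a chain of controlled links in the closure of one such graph.

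*Step 1: a bound for each link.* Let $\mathcal Y$ be the family of non-empty closed $K_0$-definable subsets of ${}^*\mathbb R^j$ that have dimension less than $j$ and contain the boundary of $D$. Consider a link from $x=(y,\phi(y))$ to $x'=(y',\phi(y'))$, of weight $w$, with $[y,y']\subseteq D$. We claim that, for some $Y\in\mathcal Y$ and some real $C$,

$$\operatorname{dist}(y,Y)\,\|x'-x\|\le Cw. \tag{11}$$

Suppose not. The family $\mathcal Y$ is closed under finite unions. Saturation therefore gives $r>0$ such that $r\|x'-x\|/w$ is infinite and $r\le\operatorname{dist}(y,Y)$ for all $Y\in\mathcal Y$.

Fix $l\le j$. Graphs of functions of $j-1$ variables have dimension less than $j$. Hence $|y_l-b|\ge r$ for every $b\in K_0\langle y_i:i\ne l\rangle$. By Lemma 4, there is a bounded derivation with $\partial y_l=r$ and $\partial y_i=0$ for $i\ne l$. Applying control to these $j$ derivations gives

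$$r\,\big\|y'-y+\nabla\phi(y)^\top(\phi(y')-\phi(y))\big\|=O(w).$$

The norm is at least $\frac34\|y'-y\|\ge\frac12\|x'-x\|$, a contradiction. This proves (11).

The links just considered form an internal set. By saturation, one pair $(Y,C)$ works for all of them.

*Step 2: local subchains.* Let $A$ be the closure of

$$(\overline\Sigma\setminus\Sigma)\cup\{(y,\phi(y)):y\in D\cap Y\}.$$

It has dimension less than $j$, so it is good. Lifting the segment from $y$ to a nearest point of $Y$ shows that $A$ is non-empty and that $\operatorname{dist}((y,\phi(y)),A)\le2\operatorname{dist}(y,Y)$.

Take an $A$-local subchain, relabel it $x_0,\dots,x_N$, and put $r=\operatorname{dist}(x_0,A)$. Its vertices lie in $\Sigma$. Their projections lie in the ball of radius $\frac12\operatorname{dist}(y_0,Y)$ about $y_0$. This ball is contained in $D$, and its distance from $Y$ is at least $r/4$. Thus (11) gives

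$$r\|x_{k+1}-x_k\|=O(w_k),\qquad r\|x_N-x_0\|=O(W). \tag{12}$$

In particular, $\|x_N-x_0\|^2=O(W)$. For a bounded derivation,

$$\langle\partial x_0,x_{k+1}-x_k\rangle=\langle\partial x_k,x_{k+1}-x_k\rangle+O(r\|x_{k+1}-x_k\|)=O(w_k).$$

By (U), the sum is controlled.

If the links are balanced, (8) and (12) give $V(x_{k+1})-V(x_k)=u_k+o(w_k)$. Summing, and using (8) and (12) once more, we obtain $\omega(x_0,x_N)=U+o(W)$. Lemma 5 completes the induction. ■

## Appendix C. Proofs for Section 3

### C.1 Epochs are balanced links

Lemma 1 holds for internal runs by transfer.

**Lemma 6** *Consider an internal run whose parameter $\theta$ has coordinates in $K_0$. Let $0\le a<b\le T$ and $\tau=\sum_{t=a}^{b-1}w_t$. Then $\|p_b-p_a\|^2=O(\tau)$.*

*Suppose further that $c$ is a gauge, that $E_t>0$ for $a\le t<b$, and that $q_t=c(E_t)+o(1)$ is an internal sequence. Then every radial derivation satisfies*

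$$4\,\omega(p_a,p_b)=-\sum_{t=a}^{b-1}q_t\,(w_t-e_t+e_{t+1})+o(\tau). \tag{13}$$

**Proof** Apply Lemma 2 to the fibres of the sets $\Gamma_i$ over $\theta$. Along a $C^1$ curve in such a fibre, the identity of Assumption 1(b) holds everywhere by continuity. In the notation of Appendix A, we obtain $\partial f_i=\langle g_i,\partial x_i\rangle$. Hence

$$\langle\partial p_t,G\rangle=\sum_i\big(\partial f_i-\langle g_i,\partial(x_i-p_t)\rangle\big). \tag{14}$$

For a bounded derivation, this is $O(E_t)$ by Lemma 1(a). By (4) and Lemma 1(d), the link $(p_t,p_{t+1},w_t)$ is controlled.

For a radial derivation, put $q=c(E_t)$. Then (7) gives

$$\partial f_i=qf_i+o(E_t),\qquad \partial h=\tfrac q2h+o(\sqrt{E_t})\quad\text{for }h=x_i-p_t\text{ and }h=\gamma G.$$

Inserting these in (14) and using (5), we find

$$\omega(p_t,p_{t+1})=-\gamma\langle\partial p_t,G\rangle+\tfrac12\langle\partial(\gamma G),\gamma G\rangle=-\tfrac q4(w_t-e_t+e_{t+1})+o(w_t).$$

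Since $e_t,e_{t+1}=O(w_t)$, we may replace $q$ by $q_t$. Both assertions now follow from Proposition 2. ■

### C.2 Proof of Theorem 1

By Lemma 1(b), the energy stays zero once it vanishes. If the theorem fails, transfer therefore gives an internal run with $E_b/E_a$ infinite for some $a<b$, and with positive energies in between. Put $h_t=\log E_t$. There is a real $C_0$ with $h_{t+1}\le h_t+C_0$.

*Step 1: choice of a base time.* Call $[a,b]$ an *ascent* if $h_a\le h_t\le h_b$ for all $t\in[a,b]$. Its height is $h_b-h_a$. Our run contains an ascent of infinite height. An ascent of height at least $H>0$ has both an initial and a final sub-ascent with height in $[H,H+C_0]$. To find them, use the first time with $h_t\ge h_a+H$ and the last time with $h_t\le h_b-H$.

Starting from a suitable infinite index and working downwards, we construct an internal nested sequence of ascents $I_m=[a_m,b_m]$, with heights in $[m!,m!+C_0]$. Call $m$ *high* if

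$$\sum_{t=a_m}^{b_m-1}\big(h_t-h_{a_m}-\tfrac12m!\big)w_t\ge0,$$

and *low* otherwise. Take $I_{m-1}$ to be an initial sub-ascent of $I_m$ if $m$ is high, and a final one if $m$ is low. Fix $s\in I_1$.

One of the two types occurs for infinitely many finite $m$. Let $\mathcal M$ be the internal set of indices of that type exceeding a sufficiently large finite number. For $m\in\mathcal M$, put $J_m=[s,b_m]$ in the high case and $J_m=[a_m,s]$ in the low case. Sums over $J_m$ omit its right endpoint. The numbers $\tau_m=\sum_{J_m}w_t$ are positive and non-decreasing along $\mathcal M$.

The times removed in passing from $I_m$ to $J_m$ lie in $I_{m-1}$, as does $s$. In the high case they contribute negative terms to the sum above, and in the low case positive terms. Since the height of $I_{m-1}$ is at most $(m-1)!+C_0\le m!/6$, we get

$$\sum_{J_m}(h_t-h_s)w_t\ \begin{cases}\ge\ \ \frac13m!\,\tau_m&\text{in the high case},\\[2pt]\le-\frac13m!\,\tau_m&\text{in the low case}.\end{cases} \tag{15}$$

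*Step 2: choice of a gauge.* Let $K_0$ be generated by $\theta$, $p_s$, $E_s$ and the $\tau_m$ with finite $m\in\mathcal M$. Choose an infinite $\nu\in\mathcal M$ such that $\Lambda=\exp(\nu!)$ satisfies:

1. $\Lambda^\nu\le y$ for every infinite $y\in K_0^+$;
2. $\Lambda^\nu\tau_\nu\le y$ for every $y\in K_0^+$ such that $y/\tau_m$ is infinite for all finite $m\in\mathcal M$.

Every finite $\nu\in\mathcal M$ satisfies these internal conditions, so saturation provides an infinite one. Write $\tau=\tau_\nu$.

There is a gauge with $c(\tau)\ge0$. If $\tau\notin K_0^+\mathbb M$, prescribe $c(\tau)=0$ in Lemma 3. Otherwise $\tau=y\mu$ with $y\in K_0^+$ and $\mu\in\mathbb M$. Since $\mu>\Lambda^{-\nu}$, condition 2 forces $y=O(\tau_m)=O(\tau)$ for some finite $m$. Thus $\mu$ is not infinitesimal, and $c(\tau)=c(\mu)\ge0$.

*Step 3: the contradiction.* Write $J_\nu=[a,b]$ and $q_t=(h_t-h_s)/\nu!$. On $J_\nu$ we have $|q_t|\le2$ and $c(E_t)=\operatorname{st}q_t$. By Lemma 4, the zero derivation on $K_0$ has a radial extension defined at $p_a$ and $p_b$.

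The ratio $\rho_t=E_{t+1}/E_t$ is finite, so Lemma 1 gives

$$|q_{t+1}-q_t|\,e_{t+1}\le\frac{C\rho_t|\log\rho_t|}{\nu!}\,w_t=o(w_t).$$

Summation by parts in (13) yields

$$4\,\omega(p_a,p_b)=-\sum_{J_\nu}q_tw_t+q_ae_a-q_be_b+o(\tau). \tag{16}$$

In the high case, $a=s$, $q_a=0$ and $q_b\ge0$. By (15), the right side of (16) is at most $-\tau/3+o(\tau)$. On the other hand, $\partial p_a=0$ and $\|p_b-p_a\|^2=O(\tau)$. So (7) gives

$$4\,\omega(p_a,p_b)=c(\tau)\|p_b-p_a\|^2+o(\tau),$$

which contradicts $c(\tau)\ge0$.

In the low case, $b=s$ and $q_b=0$. Lemma 1 gives $E_b\le E_a+C\tau$. Since $E_a=o(E_b)$, we have $e_a=O(E_a)=o(\tau)$. The right side of (16) is therefore at least $\tau/3+o(\tau)$. But now $\partial p_b=0$, so

$$4\,\omega(p_a,p_b)=-c(\tau)\|p_b-p_a\|^2+o(\tau).$$

This again contradicts $c(\tau)\ge0$. ■

### C.3 Proof of Proposition 1

In (a), an epoch maps $x$ to $x+4$.

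In (b), put $\varphi_i(x)=\cos(x-2\pi i/3)$. Then $\sum_i\varphi_i=0$ and $\sum_i\varphi_i^2=3/2$, so $\sum_{i\ne j}\varphi_j'\varphi_i=0$. Consequently,

$$\sum_{i<j}\varphi_j'\varphi_i=\frac12\sum_{i<j}(\varphi_j'\varphi_i-\varphi_i'\varphi_j)=\frac12\sum_{i<j}\sin\frac{2\pi(j-i)}3=\frac{\sqrt3}4 .$$

By Taylor's formula, for small $\alpha$ and $x\ge1$ an epoch maps $x$ to $x+\frac{\sqrt3}4\alpha^2$, up to an error of at most $C(\alpha^3+\alpha/x)$ with $C$ absolute. For small $\alpha$ and large $\tilde x_0$, every epoch therefore increases $x$ by at least $\alpha^2/4$. ■

## Appendix D. Proofs for Section 4

### D.1 Proof of Theorem 2

By transfer, it suffices to prove each estimate with $O(\cdot)$ for every internal trajectory. Let $K_0$ be generated by its parameter $\theta$.

For (a), Lemma 6 bounds $\|p_T-p_s\|^2$ by $O(\sum_{t=s}^{T-1}w_t)$. Lemma 1 gives $w_t\asymp\alpha_{t+1}E_t$, as well as $\|\tilde x_s-p_s\|^2=O(w_s)$ and $\|\tilde x_T-p_T\|^2=O(w_{T-1})$.

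For (b), put $w_k=\alpha_kf(x_k;i_k)$. Then $\|x_{k+1}-x_k\|^2\le4w_k$. As in Lemma 6, every bounded derivation satisfies

$$\langle\partial x_k,x_{k+1}-x_k\rangle=-\alpha_k\,\partial\big(f(x_k;i_k)\big)=O(w_k).$$

The links are controlled, and Proposition 2 applies. ■

### D.2 Proof of Theorem 3

We claim that there are tame functions $v_1,\dots,v_N$ of $(\theta,z)$ and a real $C_1$ such that every run satisfying (3) has

$$\sum_{t<T:\ \rho/2\le E_t\le2\rho}w_t\le C_1R^2\qquad\text{whenever }\rho>0,\ \ \rho\notin\bigcup_j[v_j/C_1,C_1v_j]. \tag{17}$$

Suppose not. There are $2^{\aleph_0}$ tame functions, so saturation gives an internal run and values $z,R,\rho$ with two properties. The sum in (17) is not $O(R^2)$. Also, $\rho\not\asymp y$ for every $y$ in the field $K_0$ generated by $\theta$ and $z$.

Let $a$ and $b-1$ be the first and last indices in that sum. Theorem 1 gives $E_t\asymp\rho$ for all $a\le t<b$.

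By saturation, choose an infinite $\Lambda$ whose finite powers are all smaller than every positive infinite element of $K_0\langle\rho\rangle$. Then $\rho\notin K_0^+\mathbb M$, so Lemma 3 provides a gauge with $c(\rho)=1$. Take a radial derivation and apply (13) with $q_t=1$:

$$\tau=e_a-e_b-4\,\omega(p_a,p_b)+o(\tau).$$

By (3), we have $e_a=O(R^2)$ and $\|p_a-z\|+\|p_b-z\|=O(R)$. Since $\partial z=0$ and $\partial$ is bounded, $\omega(p_a,p_b)=O(R^2)$. Hence $\tau=O(R^2)$, a contradiction. This proves (17).

Let $\mathcal P$ be the union of the intervals in (17) with $v_j>0$. If $[2^m\varepsilon,2^{m+1}\varepsilon]$ contains a value $\rho\notin\mathcal P$, then (17) and Lemma 1(d) apply to it. They show that the epochs with energy in this interval have total stepsize at most $CR^2/(2^m\varepsilon)$. Sum over $m\ge0$, and enlarge $C$ and $\mathcal P$ if necessary. ■

### D.3 Proof of Corollary 2

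Let $C$ be a constant valid in both Theorems 1 and 3, and take $C'=C^2\ge C$. We may assume $E_T>0$. For all $t\le T$, Theorem 1 gives $E_T/C\le E_t\le CE_0<\inf\mathcal P$. Theorem 3 with $\varepsilon=E_T/C$ then yields $\sum_{t=1}^T\alpha_t\le C^2R^2/E_T$. ■
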